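# Consistent $k$-way Co-occurrence Laws Force Gaussian Word Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The log probability that $k$ words co-occur has been modelled by the squared $\ell_2$ norm of the sum of their embeddings, with separate embeddings learnt for each $k$. However, co-occurrence distributions of different orders are marginals of one another, and it is not obvious that they can all have this form. We show that orders 2, 3 and 4 are compatible with dependent words on every finite vocabulary of at least two words. In contrast, orders $k\geq4$ and $k+1$ are compatible if and only if the embeddings are Gaussian, which on a finite vocabulary means that the words are independent. Next, we allow the two orders to disagree by $\epsilon$ in total variation. For bounded embeddings, the largest possible mutual information between two words is then of order $\log\log(1/\epsilon)/\log(1/\epsilon)$, over all dimensions and vocabulary sizes.

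## 1 Introduction

Many methods for learning word embeddings rest on a relationship between co-occurrence probabilities and the geometry of word vectors (Levy and Goldberg, 2014; Arora et al., 2016). Bollegala et al. (2017) carried one such relationship from pairs to groups of $k$ words. Under a random walk model of text, they derived

$$\log p(w_1,\ldots,w_k)\approx\frac{\|\boldsymbol w_1+\cdots+\boldsymbol w_k\|^2}{2d}-k\log Z, \tag{1}$$

and fitted a set of $d$-dimensional embeddings for each of $k=2,3,4,5$. We call a relationship of this form a *$k$-way law*.

Unfortunately, these four laws cannot be postulated independently. If we draw five words from a context and discard one, we obtain a 4-way co-occurrence. The 5-way law therefore fixes the 4-way distribution, which need not obey a 4-way law for any embeddings. This raises a question: *which co-occurrence distributions obey the $k$-way law for more than one $k$?*

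Nontrivial examples exist. Take the vocabulary {*cat*, *dog*, *fish*, *bird*}, and give a 4-tuple the weight $5^h$, where $h$ counts its pairs of equal words. This is a 4-way law with orthogonal embeddings. Now consider the following triples.

(a) *cat, dog, fish*

(b) *cat, cat, dog*

(c) *cat, cat, cat*

They have $h=0,1,3$. Summing over the fourth word multiplies their weights by $16$, $32$ and $128$, which is $16\cdot2^h$ in each case. Triples thus have weights proportional to $10^h$ and obey a 3-way law exactly. We will see that no finite vocabulary allows such a coincidence one order higher.

There are two obstacles to proving this in general. First, the embeddings of the two orders may be unrelated. Second, word vectors may form a discrete set or lie in infinite dimensions, so we can neither differentiate the laws nor count parameters.

We make the following contributions.

- We prove that the laws of orders $k\ge4$ and $k+1$ hold together exactly when the embeddings are Gaussian (§3). The result extends to orders $k<m\le(3k-2)/2$ and assumes no generative model of text.
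- We bound the dependence among words when two consecutive laws agree only in total variation (§4). The bound involves neither the dimension nor the vocabulary size.
- We show that the threshold $k=4$ and the rate in this bound are both optimal (§5).

## 2 Related Work

Arora et al. (2016) proved (1) for $k\le2$, and Bollegala et al. (2017) extended it to larger $k$. Bailey and Aeron (2017) factorise a tensor of three-word statistics, whereas Frandsen and Ge (2019) add a three-word interaction to the random walk model. These works derive or fit a formula. In contrast, we ask what the formula implies about the distribution of words.

In statistical mechanics, a $k$-way law is a ferromagnetic mean-field model. Liggett et al. (2007) show that such models extend to infinite exchangeable sequences. They also remark that a marginal of the binary Curie–Weiss model is typically not of the same form, except at small sizes. Cox and Wermuth (1994) study approximate marginals of binary pairwise models. Shalizi and Rinaldo (2013) characterise consistency of exponential families when the parameter is the same at every size, which we do not require.

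Consistency of orders 3 and 4 is a case of the *star–triangle relation*. This relation has many non-Gaussian solutions, both discrete (Wu, 1982) and continuous (Bazhanov and Sergeev, 2012). Higher orders give the *star–mesh relation*, whose Gaussian solution is classical. To our knowledge, the uniqueness of that solution among mean-field models of this kind has not been proved before, nor has its stability been quantified.

Other rigidity results have different hypotheses. Zheng and Zhou (2026) prove that an infinite exchangeable sequence with one jointly Gaussian pair is Gaussian, whereas we assume no Gaussian marginal. Lalancette (2023) classifies the multivariate Pareto families with pairwise interactions.

Our proof borrows two ideas. One is that three-way moments identify latent structure (Kruskal, 1977), which Hu and Schennach (2008) developed using spectral decompositions of operators. The other is that an exponential family which is also a location family is highly constrained (Ferguson, 1962).

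## 3 Consistency of $k$-way Co-occurrences

Let $\mathcal V$ be a vocabulary and $p_m$ a symmetric probability distribution on $\mathcal V^m$. For example, $p_m$ may describe the words at $m$ distinct random positions of a random context. For $k<m$, let $p_k$ be its marginal on $k$ words.

We also allow $\mathcal V$ to be any $\sigma$-finite measure space. In that case $p_m$ is a density, and its marginals are defined pointwise by integration and assumed finite. Embeddings take values in $H=\mathbb R^d$ or $H=\ell_2$.

We say that $p_k$ *obeys the $k$-way law* if there are a measurable embedding $v:\mathcal V\to H$ and bias $b:\mathcal V\to\mathbb R$ such that, for all tuples,

$$\log p_k(w_1,\ldots,w_k)=\frac12\Big\|\sum_{i=1}^k v(w_i)\Big\|^2+\sum_{i=1}^k b(w_i). \tag{2}$$

Both $v$ and $b$ may depend on $k$. The exact form of (1) is the case $v(w)=\boldsymbol w/\sqrt d$ and $b=-\log Z$.

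The function $e^b$ is integrable, because $p_k\ge\prod_i e^{b(w_i)}$. The *base distribution* $\mu$ is the distribution of $v(w)$ when $w$ is drawn with density proportional to $e^{b(w)}$. Gaussian distributions are allowed to be degenerate throughout.

**Theorem 1.** *Let $k<m\le(3k-2)/2$, which includes $m=k+1$ for every $k\ge4$. Suppose $p_m$ obeys the $m$-way law with embedding $v$ and base distribution $\mu$. Then $p_k$ obeys the $k$-way law if and only if $\mu$ is Gaussian.*

*In that case, if $\Sigma$ is the covariance of $\mu$, every $p_j$ with $j\le m$ obeys the $j$-way law with embedding*

$$v_j=\big(I-(m-j)\Sigma\big)^{-1/2}v. \tag{3}$$

*In particular, if $\mathcal V$ is finite or countable and both laws hold, then the words are independent.*

The proof is in the Appendix. For $m=k+1$, it uses three of the $k$ words to identify the distribution of the discarded word. A fourth word tilts that distribution exponentially, and consistency forces the tilt to be a translation.

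Theorem 1 also describes what higher-order embeddings contain. For $j\ge2$, mixed second differences of (2) determine the embedding up to an isometry. With $\Sigma_2=\Sigma(I-(m-2)\Sigma)^{-1}$, equation (3) becomes

$$v_j=\big(I+(j-2)\Sigma_2\big)^{-1/2}v_2 .$$

Consequently, if the laws of orders 2 to 5 all hold, the higher-order embeddings are partially whitened copies of the 2-way embeddings.

## 4 Approximately Consistent Embeddings

Fitted laws hold only approximately, so we next ask how much dependence a small error permits. For a symmetric distribution $q$ on $\mathcal V^{k+1}$, we use the total correlation

$$D(q)=\mathrm{KL}\big(q\,\|\,q_1^{\otimes(k+1)}\big).$$

It is the log-likelihood that $q$ gains over its unigram model. It is also an upper bound on the mutual information between two of the words.

**Theorem 2.** *Let $k\ge4$ and $\kappa>0$. There are $C,\epsilon_0>0$, depending only on $k$ and $\kappa$, with the following property. Let $\mathcal V$ be finite. Let the probability distributions $q$ and $q'$ obey the $(k+1)$-way and $k$-way laws respectively, each with embeddings of norm at most $\kappa$. If $\mathrm{TV}(q_k,q')\le\epsilon$, where $0<\epsilon<\epsilon_0$, then*

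$$D(q)\le C\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}. \tag{4}$$

The proof is in the Appendix. The norm bound corresponds to the usual scaling $\|\boldsymbol w\|\le\kappa\sqrt d$ in (1).

Suppose that a symmetric co-occurrence distribution is within $\epsilon/2$ of such laws at both orders. Then Theorem 2 applies, and by Pinsker's inequality the distribution approaches a unigram model as $\epsilon\to0$.

This does not contradict the derivation of (1). That derivation uses an isotropic prior under which $v$ has covariance of order $I/d$, so the dependence is already weak. Theorem 2 shows that, at this scale of norms, no other prior or generative model can make the error vanish while keeping the words dependent.

## 5 Constructions

### 5.1 Orders at Most Four

The example in §1 extends to every vocabulary size through the known star–triangle point of the Potts model (see Wu, 1982).

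**Proposition 1.** *For every $n\ge2$, there is a distribution $p_4$ on a vocabulary of $n$ words, with dependent words, such that $p_2$, $p_3$ and $p_4$ obey their laws with constant biases.*

*Proof.* Let $h$ count the equal pairs in a tuple. A distribution proportional to $a^h$ with $a>1$ obeys (2), with orthogonal embeddings of squared norm $\log a$.

Let $t>0$ solve $t^3=3nt+n^2$, and take $p_4\propto(1+t)^h$. Summing over the last word gives $p_3\propto(1+t)^hS_h$, where

$$S_0=n+3t,\qquad S_1=S_0+t^2,\qquad S_3=S_0+3t^2+t^3 .$$

Expanding gives $S_1^3-S_0^2S_3=t^3(t^3-3nt-n^2)=0$. Hence $p_3\propto a^h$ with $a=(1+t)S_1/S_0>1$.

Summing once more, an equal pair has weight $a(a^2+n-1)$ and an unequal pair has the smaller weight $2a+n-2$. So $p_2$ obeys the 2-way law and is not a product. ∎

### 5.2 Attaining the Rate

The rate in (4) is attained even if we require constant biases, a uniform error, and all orders at once.

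**Theorem 3.** *Fix $m\ge2$ and $\kappa>0$. For every sufficiently small $\epsilon>0$, there are a finite vocabulary, a distribution $p_m$, embeddings $v_j$ of norm at most $\kappa$, and constants $Z_j$ such that*

$$\Big|\log p_j(w_1,\ldots,w_j)-\frac12\Big\|\sum_i v_j(w_i)\Big\|^2+\log Z_j\Big|\le\epsilon$$

*for all $j\le m$ and all tuples, with no error for $j=m$. Moreover, two words have mutual information at least $C^{-1}\log\log(1/\epsilon)/\log(1/\epsilon)$, where $C$ depends only on $m$ and $\kappa$.*

*Proof.* We construct a bounded distribution with many Gaussian moments. Let $N\ge2$ and let $g$ be standard Gaussian in $\mathbb R^N$. Keep the uniform direction of $g$, but replace the Gamma distribution of $\|g\|^2/2$ by its $N$-point Gauss quadrature, which is exact to degree $2N-1$.

With $\alpha=N/2-1$, the quadrature nodes are the eigenvalues of the tridiagonal matrix with diagonal entries $2i+\alpha+1$ and off-diagonal entries $\sqrt{i(i+\alpha)}$, for $i<N$. Its row sums are at most $5N$. The resulting vector $\xi$ therefore satisfies $\|\xi\|^2\le10N$ and has the moments of $g$ up to degree $2N$.

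Let $\mu$ be the distribution of $\sqrt{c/N}\,\xi$, where $c=\min(\kappa^2/20,\,1/(8m))$. Let $y$ be the sum of $r=m-j$ independent samples, either all from $\mu$ or all from $\mathcal N(0,cI/N)$. For $\|s\|\le m\kappa$, put $t=\langle s,y\rangle+\|y\|^2/2$. Then

$$\Big|e^t-\sum_{i<N}\frac{t^i}{i!}\Big|\le\frac{|t|^Ne^{|t|}}{N!}\le N^{-N}e^{2N|t|}\le N^{-N}e^{N\|s\|^2+2N\|y\|^2}.$$

The polynomial has the same expectation in both cases. The last expression has expectation at most $(C/N)^N$ in both cases: under $\mu$ the vector $y$ is bounded, and in the Gaussian case $\mathbb Ee^{2N\|y\|^2}=(1-4rc)^{-N/2}\le2^{N/2}$. The Gaussian value of $\mathbb Ee^t$ is at least 1. Evaluating it, we obtain under $\mu$

$$\log\mathbb E\,e^{\|s+y\|^2/2}=\frac{\|s\|^2}{2(1-rc/N)}+\text{const}\pm(C/N)^N. \tag{5}$$

Now approximate $\mu$ weakly by the uniform distribution on a finite list of vectors $v(w)$ in the same ball, allowing repetitions. The left side of (5) converges uniformly in $s$. A sufficiently good approximation therefore preserves (5), with a larger $C$, and has covariance $\Sigma$ with $\operatorname{tr}\Sigma^2\ge c^2/(2N)$.

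Take $p_m\propto\exp(\frac12\|\sum_i v(w_i)\|^2)$. By (5), the embeddings $v_j=(1-rc/N)^{-1/2}v$, whose norms are at most $\kappa$, give error at most $(C/N)^N$.

Let $P$ be the pointwise mutual information of two words. The distributions $p_1$ and $p_2$ are within constant factors of uniform, so $P$ is bounded. The mutual information is therefore

$$\mathbb E_{p_1\otimes p_1}\big[Pe^P-e^P+1\big]\ge C^{-1}\,\mathbb E_{\rm unif}P^2 .$$

Write $\bar v$ for the centred embedding. Up to an error $(C/N)^N$, we have $P(w,w')=a\langle\bar v(w),\bar v(w')\rangle+f(w)+f(w')$ for some $a\ge1$ and some $f$. Under the uniform distribution, the first term is orthogonal to the others and has mean square $a^2\operatorname{tr}\Sigma^2$. Thus the mutual information is at least $1/(CN)$ for large $N$.

Finally, $(C/N)^N\le\epsilon$ holds for an $N$ of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. ∎

A uniform error $\epsilon$ gives a total variation error $O(\epsilon)$ after normalisation. Hence Theorems 2 and 3 match up to constants.

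## 6 Conclusion

We characterised the distributions that obey the $k$-way law at two consecutive orders from four upwards. Their embeddings are Gaussian, and the embeddings of different orders are linearly related. For finite vocabularies and bounded embeddings, we found the exact rate at which dependence vanishes as the two laws become consistent.

This rate is slow and its constants depend on $\kappa$, so it gives no numerical prediction for a particular corpus. It also concerns normalised distributions, rather than objectives that fit only frequent tuples. Whether Theorem 1 holds for all $m>k\ge4$ remains open.

## Appendix

We use the following notation in both proofs. Write $e_z(y)=e^{\langle z,y\rangle}$. Let $\Phi(y)=(y^{\otimes n}/\sqrt{n!})_{n\ge0}$, an element of the Hilbert space $\mathcal F=\bigoplus_nH^{\otimes n}$, so that $\langle\Phi(y),\Phi(z)\rangle=e^{\langle y,z\rangle}$.

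For $\xi\in\mathcal F$, let $A\xi$ be the continuous function $y\mapsto\langle\xi,\Phi(y)\rangle$. Thus $A\Phi(z)=e_z$. When $A$ is bounded into an $L^2$ space, $K=AA^*$ is the integral operator with kernel $e^{\langle a,y\rangle}$.

### A. Proof of Theorem 1

With $s=\sum_{i\le j}v(w_i)$, the marginals of $p_m$ are

$$p_j(w_1,\ldots,w_j)\propto\prod_{i\le j}e^{b(w_i)}\int e^{\|s+y\|^2/2}\,\mu^{*(m-j)}(dy). \tag{6}$$

Suppose $\mu=\mathcal N(y_0,\Sigma)$. Integrability of $p_m$ gives $m\|\Sigma\|<1$. The integral in (6) is then a constant times

$$\exp\Big(\tfrac12\big\|(I-(m-j)\Sigma)^{-1/2}(s+(m-j)y_0)\big\|^2\Big).$$

Absorbing the terms linear in $s$ into the bias proves (3). A Gaussian on a countable set is a point mass, in which case $v$ is constant and $p_m$ is a product.

It remains to show that the $k$-way law forces $\mu$ to be Gaussian. Put $r=m-k$, so that $k\ge2r+2$.

**Normalisation.** Discard the null set of words with $v(w)\notin\operatorname{supp}\mu$. Fix a word $o$ and subtract $v(o)$ from all vectors. This changes $b$ by an affine function of $v$. It therefore translates and exponentially tilts $\mu$, which does not affect whether $\mu$ is Gaussian.

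Now $X=v(\mathcal V)$ contains $0$, and we replace $H$ by the closed span of $X$. Let $Y\supseteq X$ be the set of sums of $r$ elements of $X$. Define

$$\pi(dy)\propto e^{\|y\|^2/2}\mu^{*r}(dy),\qquad \Lambda(z)=\log\int e_z\,d\pi .$$

Since $p_k(o,\ldots,o)<\infty$, we can normalise $\pi$ to a probability measure. Its support is $\overline Y$.

**Lemma 1.** *Let $\rho$ be a finite sum of measures $e_s\pi$ with $s\in X+X$. Then $A:\mathcal F\to L^2(\rho)$ is bounded, and $\mathcal D=\operatorname{span}\{e_a:a\in Y\}$ is dense in $L^2(\rho)$.*

*Proof.* For boundedness it suffices to take $\rho=e_s\pi$ with $s=v(w)+v(w')$. Restrict $\rho$ to a ball. Then $K$ is positive and of trace class, and

$$\|A\|^6\le\operatorname{tr}K^3\le\iiint e^{\langle y_1,y_2\rangle+\langle y_2,y_3\rangle+\langle y_3,y_1\rangle}\,d\rho^{\otimes3}.$$

Since $m-3r\ge2$, equation (6) shows that the unrestricted integral is a finite multiple of $p_{m-3r}(w,w',o,\ldots,o)$. Letting the ball grow proves boundedness.

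Now let $f\in L^2(\rho)$ be orthogonal to $\mathcal D$. The continuous function $(AA^*f)(a)=\int fe_a\,d\rho$ vanishes on $Y$, and hence on the support of $\rho$. So $A^*f=0$, which gives $\int fe_z\,d\rho=0$ for every $z\in H$. Uniqueness of Laplace transforms gives $f=0$. ∎

Taking $\rho=\pi$ and applying the bound on $A$ to $\Phi(z/2)$ gives

$$\Lambda(z)\le\|z\|^2/4+\text{const}. \tag{7}$$

In particular, the convex function $\Lambda$ is finite and continuous on $H$.

**Lemma 2.** *For each $x\in X$, the probability measure $\nu\propto e_x\pi$ is a translate of $\pi$.*

*Proof.* By (6) and the $k$-way law, $\Lambda(\sum_{i\le k}v(w_i))$ is a sum of functions of at most two words each. Set the last word first to a word with vector $x$, then to $o$, and subtract. The result is a sum of functions of single words. Hence

$$F(s)=\Lambda(s+x)-\Lambda(s)-\Lambda(x),$$

which vanishes at $0$, satisfies $F(x_1+\cdots+x_{k-1})=\sum_iF(x_i)$ for $x_i\in X$. Put $G=e^F$. Since $k-1\ge2r+1$, for all $a,a'\in Y$ and $c\in X$ we have

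$$\int e_c\,e_a\,e_{a'}\,d\nu=G(c)G(a)G(a')\int e_c\,e_a\,e_{a'}\,d\pi. \tag{8}$$

By Lemma 1 and the case $c=0$, the rule $Ue_a=G(a)e_a$ defines a unitary map $U:L^2(\nu)\to L^2(\pi)$. It satisfies $U\mathcal D=\mathcal D$ and $U1=1$. We complexify these spaces.

For general $c$, equation (8) says that

$$\int e_c|f|^2\,d\nu=G(c)\int e_c|Uf|^2\,d\pi\qquad(f\in\mathcal D).$$

By Lemma 1, $\mathcal D$ is dense in $L^2((1+e_c)\nu)$ and in $L^2((1+e_c)\pi)$. These are the domains of the closed quadratic forms of multiplication by $e_c$. A densely defined, closed, nonnegative form determines its self-adjoint operator (Kato, 1966, Chapter VI). Therefore $Ue_cU^*=G(c)e_c$ as multiplication operators.

Taking imaginary powers and multiplying, we obtain, for $z=\sum_jt_jc_j$ with $t_j\in\mathbb R$ and $c_j\in X$,

$$Ue^{i\langle z,\cdot\rangle}U^*=e^{i\sum_jt_jF(c_j)}\,e^{i\langle z,\cdot\rangle}.$$

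Since $U1=1$, the characteristic functions satisfy $\hat\nu(z)=e^{i\sum_jt_jF(c_j)}\hat\pi(z)$.

If $z=0$, rescaling the $t_j$ shows that $\sum_jt_jF(c_j)=0$. This sum is thus a well-defined linear functional of $z$. If it were unbounded, there would be $z_n\to0$ with $\hat\nu(z_n)=-\hat\pi(z_n)$, contradicting continuity at $0$. So it equals $\langle z,t\rangle$ for some $t\in H$, and $\nu$ is the translate of $\pi$ by $t$. ∎

**Completing the proof.** Let $\Gamma$ be the set of $\gamma\in H$ for which there is a vector $T\gamma$ with

$$\Lambda(z+\gamma)=\Lambda(z)+\Lambda(\gamma)+\langle z,T\gamma\rangle\qquad\text{for all }z\in H. \tag{9}$$

Then $\Gamma$ is a group, $T$ is additive, and $\langle\gamma',T\gamma\rangle$ is symmetric in $\gamma,\gamma'\in\Gamma$. By Lemma 2, $X\subseteq\Gamma$. We must show that $\Gamma=H$, which in particular excludes lattices.

Iterating (9) gives $\Lambda(n\gamma)=n\Lambda(\gamma)+\binom n2\langle\gamma,T\gamma\rangle$. Convexity and (7) then give

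$$0\le\langle\gamma,T\gamma\rangle\le\|\gamma\|^2/2 .$$

The symmetric form extends to the rational span of $\Gamma$, which is dense, and by Cauchy–Schwarz to all of $H$. So $T$ extends to a self-adjoint operator with $0\preceq T\preceq I/2$. Continuity in (9) now shows that $\Gamma$ is closed.

For $\gamma\in\Gamma$, equation (9) says that tilting $\pi$ by $e_\gamma$ translates it by $T\gamma$. Tilting preserves the support, which contains $0$. Hence $T\gamma\in\overline Y\subseteq\Gamma$. It follows that $P(T)\gamma\in\Gamma$ for every polynomial $P$ with integer coefficients.

We now use Kantorovich's rounding of Bernstein polynomials. Given $t\in\mathbb R$, take a continuous $g$ on $[0,1]$ with $g(u)=tu$ for $u\le1/2$ and $g(1)=0$. Rounding the coefficients $\binom njg(j/n)$ of its $n$th Bernstein polynomial to integers changes that polynomial by at most

$$\sum_{0<j<n}u^j(1-u)^{n-j}\le1/n .$$

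So $tu$ is a uniform limit of integer polynomials on $[0,1/2]$. Therefore $tT\gamma\in\Gamma$ for every real $t$, and $\overline{\operatorname{ran}T}\subseteq\Gamma$.

Consequently, the component $\gamma_0$ of any $\gamma\in\Gamma$ in $\ker T$ also lies in $\Gamma$. By (9), $\Lambda(2\gamma_0)=2\Lambda(\gamma_0)$, so $e_{\gamma_0}$ has zero variance under $\pi$. Then $\langle\gamma_0,\cdot\rangle$ is constant on $X\ni0$, and $\gamma_0=0$.

Thus $\Gamma=\overline{\operatorname{ran}T}$ is a closed subspace containing $X$, so $\Gamma=H$. By (9), $\Lambda(z)-\frac12\langle z,Tz\rangle$ is additive and continuous, hence linear. So $\pi$ is Gaussian, and so is $\mu^{*r}\propto e^{-\|y\|^2/2}\pi$.

Cramér's theorem (1936) states that independent real summands of a Gaussian variable are Gaussian. Applied to every one-dimensional projection, it shows that $\mu$ is Gaussian. ∎

### B. Proof of Theorem 2

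Below, $C$ denotes constants depending only on $k$ and $\kappa$, and "bounded" means bounded by such a constant. Let $v$ and $u$ be the embeddings of $q$ and $q'$. Write

$$q\propto\exp\Big(\sum_{i<j}\langle v(w_i),v(w_j)\rangle\Big)\prod_i\pi(w_i),$$

where $\pi$ is a probability distribution on $\mathcal V$. Expectations and norms of functions refer to independent words from $\pi$ unless stated otherwise. Let $\bar v,\bar u$ be the centred embeddings, $\Sigma$ the covariance of $v$, and $\lambda=\|\Sigma\|$.

**Reductions.** It suffices to bound $\lambda$ by the right side of (4). Indeed, put $S=\sum_{i<j}\langle\bar v(w_i),\bar v(w_j)\rangle$. Then $q$ has density proportional to $e^S$ with respect to a product distribution that is within constant factors of $\pi^{\otimes(k+1)}$. The quantity $D(q)$ is at most the $\chi^2$ divergence of $q$ from any product distribution. Since $S$ is bounded,

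$$D(q)\le C\,\mathbb ES^2\le C\operatorname{tr}\Sigma^2\le C\lambda .$$

We may also assume $k=4$. For some values of the first $k-4$ words, the conditional distributions of $q_k$ and $q'$ are within $2\epsilon$. Conditioning preserves the form of both laws and their embeddings. It changes $\pi$, and hence $\lambda$, by bounded factors.

**An approximate pairwise identity.** Put $M(z)=\mathbb Ee^{\langle z,v(w)\rangle}$ and $\Lambda=\log M$. In vector expressions, a word now stands for its vector $v$. Let

$$\ell(w,w')=\langle\bar u(w),\bar u(w')\rangle-\langle\bar v(w),\bar v(w')\rangle .$$

The bounded function $\Lambda(\sum_iw_i)-\sum_{i<j}\ell(w_i,w_j)$ differs from $\log(q_4/q')$ by a sum of functions of single words. Since $q_4\ge\pi^{\otimes4}/C$, the hypothesis gives $\mathbb E\min(|\log(q_4/q')|,1)\le C\epsilon$.

Take the mixed second difference of this bounded function, obtained by resampling two coordinates. It is bounded and equals the same difference of $\log(q_4/q')$, so its mean square is at most $C\epsilon$. This mean square is four times the total squared norm of the Hoeffding (ANOVA) components involving both coordinates. Summing over pairs of coordinates gives

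$$\Lambda\Big(\sum_{i\le4}w_i\Big)=\sum_{i<j}\ell(w_i,w_j)+\sum_i\beta(w_i)+R(w_1,\ldots,w_4),\qquad\|R\|^2\le C\epsilon. \tag{10}$$

Here $\beta(w)=\mathbb E\Lambda(w+w_2+w_3+w_4)+\text{const}$, and both $\beta$ and $R$ are bounded.

For any $z\in H$, let $\pi_z\propto e_z\pi$. For a word $x$ we have $\Lambda(z+x)-\Lambda(z)=\log\mathbb E_{w\sim\pi_z}e^{\langle x,w\rangle}$. Hence, for words $x,y$,

$$|\Lambda(z+x)-\Lambda(z+y)|\le C\,\mathbb E_{w\sim\pi_z}|\langle x-y,w\rangle| .$$

Squaring and averaging over $x,y$ gives, uniformly in $z$,

$$\operatorname{Var}_x\Lambda(z+x)\le C\lambda,\qquad\text{and hence}\qquad\operatorname{Var}\beta\le C\lambda. \tag{11}$$

Let $\theta$ be an eigenvalue of largest modulus of the kernel $\ell$ on $L^2(\pi)$. We will bound $|\theta|$ from below and from above.

**Lemma 3.** $\lambda^2\le C(|\theta|+\sqrt\epsilon)$.

*Proof.* Assume $\lambda>0$, and let $n$ be a unit top eigenvector of $\Sigma$. The operator $K$ dominates the operator with kernel $1+\langle a,n\rangle\langle a',n\rangle$. The two nonzero eigenvalues of the latter have product $\lambda$ and sum at most $1+\kappa^2$. So the second eigenvalue of $K$ is at least $\lambda/C$.

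Choose words $c,c'$ with $\|R(\cdot,\cdot,c,c')\|^2\le C\epsilon$. The kernel $M(a+a'+c+c')$ represents $Ke_{c+c'}K\succeq K^2/C$. Its second eigenvalue is therefore at least $\lambda^2/C$.

By (10), the same kernel is within $C\sqrt\epsilon$, in Hilbert–Schmidt norm, of $f(a)f(a')e^{\ell(a,a')}$ for a bounded $f$. Entrywise multiplication by the Gram kernel of vectors of norm at most $2\kappa$ increases an operator norm by a factor of at most $4\kappa^2$. So the entrywise power $\ell^j$ has norm at most $(8\kappa^2)^{j-1}|\theta|$, and $e^\ell-1$ has norm at most $C|\theta|$. The kernel is thus within $C(|\theta|+\sqrt\epsilon)$ of rank one, which bounds its second eigenvalue. ∎

**Extending the identity to long sums.** Given words $x,y$, put $\tau=e^{\beta(x)-\beta(y)}$ and $G(a)=e^{\ell(a,x)-\ell(a,y)}$. Both lie in $[1/C,C]$. Define

$$\Delta_c(a,a')=M(a+a'+c+x)-\tau\,G(a)G(a')G(c)\,M(a+a'+c+y).$$

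By (10),

$$|\Delta_c(a,a')|\le C|R(a,a',c,x)|+C|R(a,a',c,y)|. \tag{12}$$

**Lemma 4.** *There is a constant $C_0$ such that the following holds for every integer $N\ge2$, with $\eta=N^{-C_0N}$. Let $J\le N^2$, and let $x,y,a_0,c_0$ and $c_t,c_t'$ $(1\le t\le J)$ be words. Put*

$$z_t=a_0+\sum_{s=1}^t(c_s-c_s'),\qquad Q_t=G(a_0)\prod_{s=1}^t\frac{G(c_s)}{G(c_s')}.$$

*Suppose that $\|z_t\|\le3N$ for all $t$, that $\|\Delta_{c_0}(a_0,\cdot)\|\le\eta$, and that $\|\Delta_c\|\le\eta$ for every $c$ among $c_0,c_t,c_t'$. Then*

$$\Big|\Lambda(2z_J+c_0+x)-\Lambda(2z_J+c_0+y)-\log\big(\tau G(c_0)Q_J^2\big)\Big|\le1/N. \tag{13}$$

*Proof.* Let $\delta=e^{-C_1N}$, with $C_1$ to be chosen large. The constants $C$ below do not depend on $C_1$.

*Approximating exponentials.* For every $\xi\in\mathcal F$ and $\delta'>0$, there is $\varphi\in L^2(\pi)$ with

$$\|K\varphi-A\xi\|\le\delta',\qquad\|\varphi\|\le\|\xi\|^2/\delta'. \tag{14}$$

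To see this, project $\xi$ onto the singular directions of $A$ with singular value at least $\delta'/\|\xi\|$. Then take the $\varphi$ of least norm for which $A^*\varphi$ is this projection.

For $\|z\|\le3N$ and a sufficiently large integer $C_2$, depending on $C_1$ and $\kappa$, the Taylor polynomial of $e_z$ of degree $C_2N$ is within $\delta/2$ of $e_z$ on the ball of radius $\kappa$. It equals $A\xi$ with $\|\xi\|^2\le e(3N)^{2C_2N}$. By (14), there are $\varphi_t$ with

$$\|K\varphi_t-e_{z_t}\|\le\delta,\qquad\|\varphi_t\|\le B:=2e(3N)^{2C_2N}/\delta .$$

Choose $C_0$, depending on $C_1$ and $C_2$, so that $\eta\le(\delta/B)^4$ for all $N\ge2$.

*A test for small functions.* Write $L\varphi=K(G\varphi)$ and $\langle f,g\rangle_s=\mathbb E[e_sfg]$. For each listed word $c$, integrating $\Delta_c$ against $\varphi\otimes\psi$ gives

$$\big|\langle K\varphi,K\psi\rangle_{c+x}-\tau G(c)\langle L\varphi,L\psi\rangle_{c+y}\big|\le\eta\|\varphi\|\|\psi\|. \tag{15}$$

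Suppose that $h=A\xi$ with $\|\xi\|\le CB$, and that

$$|\langle h,L\psi\rangle_0|\le C\delta\|K\psi\|+C\eta B\|\psi\|\qquad\text{for all }\psi. \tag{16}$$

We claim that $\|h\|\le C\delta$. By (14), some $\psi$ has $\|L\psi-h\|\le\delta$ and $\|\psi\|\le CB^2/\delta$. By (15),

$$\|K\psi\|\le C\|L\psi\|+C\sqrt\eta\,\|\psi\|\le C\|h\|+C\delta .$$

Substituting in (16) gives $\|h\|^2\le C\delta\|h\|+C\delta^2$, which proves the claim.

*Following the path.* Put $g_t=L\varphi_t$, and consider

$$h_0=e_{c_0+y}\big(g_0-G(a_0)e_{a_0}\big),\qquad h_t=G(c_t')e_{c_t'+y}\,g_t-G(c_t)e_{c_t+y}\,g_{t-1}\quad(t\ge1).$$

Each is a combination of functions $e_s$ with $\|s\|\le3\kappa$, whose coefficients have absolute sum at most $CB$. So each equals $A\xi$ with $\|\xi\|\le CB$.

For $h_t$ with $t\ge1$, condition (16) follows from (15) at $c_t$ and $c_t'$, because $z_t+c_t'=z_{t-1}+c_t$. For $h_0$, it follows from (15) at $c_0$ and the bound on $\Delta_{c_0}(a_0,\cdot)$. Hence $\|h_t\|\le C\delta$ for all $t$.

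Put $\Psi_t=g_t/e_{z_t}$. Since $C^{-N}\le e_{z_t}\le C^N$, we obtain

$$\|\Psi_0-Q_0\|\le C\delta,\qquad\Big\|\Psi_t-\frac{Q_t}{Q_{t-1}}\Psi_{t-1}\Big\|\le C^N\delta. \tag{17}$$

Also, (15) with $\varphi=\psi=\varphi_t$ gives

$$M(2z_t+c_0+x)=\tau G(c_0)\langle\Psi_t,\Psi_t\rangle_{2z_t+c_0+y}\pm C^N\delta. \tag{18}$$

For large $C_1$, this implies $\|\Psi_t\|\ge C^{-N}$ for every $t$.

If $\|\Psi_{t-1}/Q_{t-1}-1\|\le1/2$, then $Q_{t-1}\ge\frac23\|\Psi_{t-1}\|$, and so $Q_t\ge C^{-N}$ with a constant independent of $t$. Dividing (17) by $Q_t$ and using induction, we obtain

$$\|\Psi_t/Q_t-1\|\le(t+1)C^N\delta\le1/2\qquad(t\le J)$$

for large $C_1$. Substituting in (18) at $t=J$ gives

$$M(2z_J+c_0+x)=(1\pm C^N\delta)\,\tau G(c_0)Q_J^2\,M(2z_J+c_0+y).$$

Fixing $C_1$ sufficiently large proves (13). ∎

**Choosing the path.** Let $N$ be the largest integer with $\eta=N^{-C_0N}\ge\epsilon^{1/4}$. It is of order $\log(1/\epsilon)/\log\log(1/\epsilon)$, and it is large when $\epsilon_0$ is small. We must show that $\lambda\le C/N$, so assume $\lambda\ge1/N$. The term $\sqrt\epsilon$ in Lemma 3 is then negligible, and

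$$|\theta|\ge\lambda^2/C\ge1/(CN^2). \tag{19}$$

Let $\omega$ be a unit eigenfunction of $\ell$ for $\theta$. It has mean zero, since $\ell$ is centred in each variable. The eigenvalue equation gives $\|\omega\|_\infty\le C/|\theta|\le CN^2$.

Put $\alpha=\mathbb E(\omega(c)-\omega(c'))_+$. From $\mathbb E(\omega(c)-\omega(c'))^2=2$ we get $1/(2\|\omega\|_\infty)\le\alpha\le1$. Set

$$J=\lceil N\alpha/\sqrt\lambda\,\rceil\le N^{3/2}+1 .$$

Draw $x,y,a_0,c_0$ from $\pi$. Draw each pair $(c_t,c_t')$ with density $(\omega(c)-\omega(c'))_+/\alpha$ relative to $\pi\otimes\pi$. All these draws are independent. The density is at most $CN^4$, and by symmetry

$$\mathbb E\big[f(c_t)-f(c_t')\big]=\operatorname{Cov}_\pi(\omega,f)/\alpha\qquad\text{for every }f. \tag{20}$$

We check the hypotheses of Lemma 4. By (20), the mean step has norm at most $\min(\sqrt\lambda/\alpha,\,2\kappa)$. The accumulated mean therefore has norm at most $N+2\kappa$.

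A Hilbert-space martingale started at $0$, with $J$ increments of norm at most $b$, reaches norm $N$ with probability at most $2e^{-N^2/(2Jb^2)}$ (Pinelis, 1994, Theorem 3.5). Taking $b=4\kappa$, we have $\max_t\|z_t\|\le3N$ except with probability $2e^{-\sqrt N/C}$.

By (10), (12) and Markov's inequality, each of the $2J+2$ conditions on $\Delta$ fails with probability at most $CN^4\epsilon/\eta^2\le CN^4\sqrt\epsilon$.

Hence (13) holds outside an event whose probability decays faster than any power of $N$. Its left side is always at most $CJ$, so its root mean square is at most $2/N$.

Multiply the expression inside the absolute value in (13) by $\omega(x)-\omega(y)$ and take expectations. By (11), the $\Lambda$ terms and $\log\tau$ contribute at most $C\sqrt\lambda$ in absolute value. For each word $a$,

$$\mathbb E_{x,y}\big[(\omega(x)-\omega(y))\log G(a)\big]=2\theta\,\omega(a).$$

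So the terms in $a_0$ and $c_0$ contribute zero. By (20), each of the $J$ steps contributes $4\theta/\alpha$ through $\log Q_J^2$. Therefore

$$\frac{4|\theta|N}{\sqrt\lambda}\le\frac{4|\theta|J}{\alpha}\le C\sqrt\lambda+\frac CN\le C\sqrt\lambda .$$

This gives $|\theta|\le C\lambda/N$. Together with (19), it yields $\lambda\le C/N$, which proves (4). ∎
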